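# Tail probabilities of sums of correlated lognormals, uniformly in the dimension and the threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study $\alpha(b)=\mathbb P(S>b)$ for a sum $S$ of $d$ correlated lognormals when $d$ and $b$ are both free to vary. The positive weights are arbitrary and the volatilities lie in a fixed compact subset of $(0,\infty)$. The correlations are bounded away from one and satisfy weak dependence conditions that allow long memory. We prove that $\alpha(b)$ is asymptotically equivalent to a normal tail plus an explicit one-jump term, uniformly from the central limit zone to the extreme tail. For stationary sequences with nonnegative correlations $\rho(n)=o(\log^{-2}n)$, this formula holds if and only if $\operatorname{Var}S=o(d^2/\log^6d)$. Under the assumptions of the formula we construct an unbiased estimator that costs $O(d^3)$ arithmetic operations and has relative second moment $O(\log 2d)$ at every threshold. We extend the estimator to models with a fixed number of common factors, arbitrary loadings, and residuals as above whose correlation matrix has bounded absolute row sums. For these models a given relative accuracy is reached in time polynomial in $d$ and $\log(1/\alpha(b))$.

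**Keywords:** correlated lognormals, precise large deviations, long memory, importance sampling, factor models, rare-event simulation.

## 1 Introduction

Let $\mathbf Y=(Y_1,\dots,Y_d)^T\sim N(\mathbf 0,\mathbf R)$, where $\mathbf R=(\rho_{ij})$ is a correlation matrix, and put
$$X_i=w_ie^{\sigma_iY_i},\qquad S=X_1+\dots+X_d,\qquad \alpha(b)=\mathbb P(S>b),$$
with $w_i,\sigma_i>0$. Thus $\alpha(b)$ is the probability that a Black-Scholes portfolio ends above $b$, or that $d$ dependent claims exhaust a reserve. Asmussen, Blanchet, Juneja and Rojas-Nandayapa (2011) gave two estimators of $\alpha(b)$ that are efficient as $b\to\infty$ with the model held fixed. In that limit one summand causes the event (Asmussen and Rojas-Nandayapa, 2008). In a large portfolio the event may instead be caused by small movements of all the summands, or by a jump helped by such movements. Our aim is to approximate and to simulate $\alpha(b)$ in all these situations at once.

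If $Z$ is an unbiased estimator of $\alpha(b)$, then $4\epsilon^{-2}\mathbb EZ^2/\alpha(b)^2$ replications give relative error at most $\epsilon$ with probability at least $3/4$. Strong efficiency asks that the relative second moment $\mathbb EZ^2/\alpha(b)^2$ be bounded in $b$, and allows any dependence on $d$. For instance, both estimators of Asmussen et al. (2011) inflate the covariance matrix by $1/(1-\theta)$ with $\theta$ close to one. This puts a factor $(1-\theta^2)^{-d/2}$ in the second moment. Later estimators are due to Blanchet and Rojas-Nandayapa (2011), Kortschak and Hashorva (2013) and Botev, Salomone and Mackinlay (2019). Their guarantees also concern a fixed model. The last of these papers shows numerically that asymptotically efficient estimators can fail badly before the limit sets in.

For independent heavy-tailed summands, the passage from the normal tail to the one-jump tail is classical. See Nagaev (1979), Rozovskii (1993), who covers the lognormal case, and Denisov, Dieker and Shneer (2008). Peligrad, Sang, Zhong and Wu (2014) describe this passage for linear processes with regularly varying innovations. Mikosch and Wintenberger (2013) treat the one-jump zone for dependent regularly varying sequences. For dependent lognormals, the closest result we know is that of Mikosch and Rodionov (2021), which covers the one-jump zone for stationary $m$-dependent sequences. For the normal zone under weak dependence, see Jirak (2026) and its references.

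We prove three results.

* Under Assumptions A and B below, $\alpha(b)$ is equivalent to a normal tail plus a one-jump term, in every zone (Theorem 1). The correlations enter the formula only through $\operatorname{Var}S$. Neither stationarity nor summable correlations are needed.
* Under the same assumptions, one explicit estimator has relative second moment at most $C\log(2d)$ for all $d$ and $b$ (Theorem 2). It extends to approximate factor models with a fixed number of factors, in which the assets may be strongly correlated (Theorem 3).
* For stationary sequences with correlations $0\le\rho(n)=o(\log^{-2}n)$, we find a necessary and sufficient condition for the formula (Theorem 4). When $\rho(n)=\log^{-a}(e+n)$, it holds for $a>6$ and fails for $2<a\le6$.

The proofs combine Gaussian isoperimetry (Borell, 1975) with Stein kernels for Gaussian functionals (Chatterjee, 2009; Nourdin and Peccati, 2009). We pass from a Stein identity to relative errors by a self-bounding argument of the kind used by Chen, Fang and Shao (2013). The link between these tools is that a shift of $\mathbf Y$ which is about as likely as one big jump can move only a few coordinates by more than a constant.

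Section 2 states the asymptotic formula and reduces it to a property of a truncated sum, which is proved in Section 3. Section 4 describes and analyzes the estimators. Section 5 treats stationary sequences.

## 2 Uniform Tail Asymptotics for Sums of Lognormals

We write $\varphi$ and $\overline\Phi$ for the standard normal density and tail, and $N$ for a standard normal variable. Dividing $S$ and $b$ by a constant, we assume that $\max_iw_i=1$. Put
$$m=\mathbb ES,\quad s^2=\operatorname{Var}S,\quad x=b-m,\quad V=\sum_{i,j}|\rho_{ij}|w_iw_j,\quad h=\max_i\sum_j|\rho_{ij}|w_j .$$
Fix a constant $K\ge2$ and a function $\omega$ with $\omega(s)\to0$ as $s\to\infty$.

**Assumption A.**

* (A1) $1/K\le\sigma_i\le K$ for all $i$, and $\rho_{ij}\le1-1/K$ for $i\ne j$.
* (A2) For every $i$ and every real $n\ge2$, at most $n$ indices $j$ have $|\rho_{ij}|>K/\log^2n$.
* (A3) $V\le Ks^2$.

**Assumption B.** If $s\ge2$, then $h\le\omega(s)\,s/\log^3s$.

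Condition (A2) limits the size of strongly correlated clusters, and (A3) excludes heavy cancellation. Assumption B says that no single $Y_i$ has much influence on a sum of large variance.

Our asymptotic parameter is
$$v=\max\{x,s,e\},\qquad \lambda=\log v .$$
The symbols $o(\cdot)$ and $O(\cdot)$ refer to $v\to\infty$. They are uniform over all $b$ and all models satisfying the two assumptions. Constants $C,c>0$ depend only on $K$ and $\omega$, unless we indicate otherwise, and may change from line to line.

**Remark 1.** We have
$$s^2=\sum_{n\ge1}\frac1{n!}\sum_{i,j}\mathbb EX_i\,\mathbb EX_j\,(\sigma_i\sigma_j\rho_{ij})^n .$$
Each inner sum is nonnegative, because entrywise powers of $\mathbf R$ are positive semidefinite. Under (A1) it follows that $\sum_iw_i^2/(2K^4)\le s^2\le CV\le Cd^2$. If all correlations are nonnegative, then $s^2\ge V/K^2$, so (A3) holds after enlarging $K$. If instead
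$$\max_i\sum_j|\rho_{ij}|\le K, \tag{1}$$
then $V\le K\sum_i w_i^2$ and $h\le K$. So (A1) and (1) imply Assumption A with the constant $2K^5$, and Assumption B with $\omega(s)=K\log^3s/s$, whatever the weights.

**Theorem 1.** *Under Assumptions A and B, as $v\to\infty$,*
$$\alpha(b)=(1+o(1))\Big[\,\overline\Phi(x/s)+\mathbb I\big(x>s\sqrt\lambda\big)\sum_{j=1}^d\mathbb P(X_j>x)\,e^{\gamma_j^2/2}\Big],\qquad \gamma_j=\frac{s\log(x/w_j)}{\sigma_j^2\,x}. \tag{2}$$

In particular, (2) holds uniformly in $b$ as $s\to\infty$. The factor $e^{\gamma_j^2/2}$ measures the help that a jump receives from the ordinary fluctuation of the other summands.

**Corollary 1.** *Under Assumptions A and B, let $x\ge s$ and $x\to\infty$. Then $\alpha(b)\sim\sum_j\mathbb P(X_j>x)$ if and only if $x/(s\log x)\to\infty$.*

For the proofs we take $v$ large and set
$$\eta=(3K)^{-8},\quad t=v^{1-\eta},\quad \xi_j=\frac{\log(v/w_j)}{\sigma_j},\quad u_j=\frac{\log(t/w_j)}{\sigma_j},\quad \xi=\min_j\xi_j,\quad J=\{j:\xi_j\le2\xi\}.$$
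Then $\lambda/K\le\xi\le K\lambda$ and $u_j\ge(1-\eta)\xi_j$. For every $v$, large or not,
$$\sum_je^{-2K\xi_j}\le v^{-2}\sum_jw_j^2\le K. \tag{3}$$
Writing $e^{-0.49\xi_j^2}=e^{-2K\xi_j}e^{2K\xi_j-0.49\xi_j^2}$, we deduce for large $v$ that
$$\sum_je^{-0.49\xi_j^2}\le e^{-0.48\xi^2},\qquad\sum_{j\notin J}e^{-0.49\xi_j^2}\le e^{-\xi^2},\qquad \#J=e^{O(\lambda)} . \tag{4}$$
If $x>s\sqrt\lambda$, then $x=v$ and $\gamma_j\le K\xi_j/\sqrt\lambda$. The $j$-th term of the sum in (2) is then at most $e^{-0.49\xi_j^2}$. The same bound always holds for $\mathbb P(X_j>t)$.

Call a quantity *negligible* if it is $O(e^{-(1+c)\xi^2/2})$ for some $c>0$. Such a quantity is $o(\overline\Phi(\xi))$, and it stays negligible when multiplied by $\#J$.

Let $E_0$ be the event that no $X_i$ exceeds $t$, and $E_j$ the event that $X_j$ alone does. Let $D$ be the complement of $E_0\cup\bigcup_{j\in J}E_j$. For $i\neq j$,
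$$\mathbb P(X_i>t,X_j>t)\le\mathbb P\big(Y_i+Y_j>2(1-\eta)\xi\big)\le\exp\Big(-\frac{(1-\eta)^2\xi^2}{2-1/K}\Big).$$
Summing over pairs in $J$ and using (4) for the other indices gives
$$\mathbb P(D)\le\exp\Big(-\Big(1+\frac1{3K}\Big)\frac{\xi^2}2\Big). \tag{5}$$

We truncate each summand by continuing it along its tangent:
$$f_i(y)=\begin{cases}w_ie^{\sigma_iy},&y\le u_i,\\ t\,(1+\sigma_i(y-u_i)),&y>u_i,\end{cases}\qquad\qquad T=T(\mathbf Y)=\sum_if_i(Y_i).$$
Then $T$ is a convex function, $T\le S$, and $T=S$ on $E_0$. The next result says that $T$ behaves like a normal variable far into its tail, even after conditioning on a jump.

**Proposition 1.** *Under Assumptions A and B:*

*(i) $\mathbb P(T>b)=(1+o(1))\overline\Phi(x/s)+O(e^{-4\xi^2})$.*

*(ii) There is $\varepsilon=o(v/\lambda)$, $\varepsilon\ge 0$, such that, uniformly in $j\in J$, $y\in[0,3\xi]$ and $a\in\mathbb R$,*
$$(1-o(1))\overline\Phi\Big(\frac{a+\varepsilon}s\Big)-e^{-4\xi^2}\le\mathbb P(T-m>a\mid Y_j=y)\le(1+o(1))\overline\Phi\Big(\frac{a-\varepsilon}s\Big)+e^{-4\xi^2}.$$

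*Proof of Theorem 1.* We distinguish two cases.

*Case 1: $x<s\lambda/(2K)$.* Here $\overline\Phi(x/s)\ge\overline\Phi(\xi/2)\ge e^{-\xi^2/7}$. By (4), both $\mathbb P(S\ne T)$ and the second term of (2) are $o(\overline\Phi(x/s))$. The claim follows from Proposition 1(i).

*Case 2: $x\ge s\lambda/(2K)$.* Now $x=v>s\sqrt\lambda$, and the bracket in (2) is at least $\overline\Phi(\xi)$. We may therefore discard negligible quantities. These include $\mathbb P(D)$, $\overline\Phi(3\xi)$ and the sum of the terms of (2) with $j\notin J$.

First, $\mathbb P(S>b,E_0)=\mathbb P(T>b)-\mathbb P(T>b,E_0^c)$. Since $(x-\varepsilon)/s\ge\xi/(3K^2)$, Proposition 1(ii) gives, for $j\in J$,
$$\mathbb P(T>b,\ u_j<Y_j\le3\xi)\le2\exp\Big(-\frac{(1-\eta)^2\xi^2}2-\frac{\xi^2}{18K^4}\Big)+e^{-4\xi^2}.$$
So $\mathbb P(T>b,E_0^c)$ is negligible, and $E_0$ contributes the first term of (2).

Next fix $j\in J$. On $E_j$ we have $S=T+X_j-f_j(Y_j)$, and $0\le f_j(y)\le Ct\lambda=o(v/\lambda)$ for $y\le3\xi$. We absorb this last quantity into $\varepsilon$. Substitute $y=\xi_j-r/\xi_j$. Then $w_je^{\sigma_jy}=xe^{-\sigma_jr/\xi_j}$, and $y>u_j$ means $r<r_j$, where $r_j=\eta\lambda\xi_j/\sigma_j\le2K^2\eta\lambda^2$. Put
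$$p_j^\pm(r)=\overline\Phi\Big(\frac{x(1-e^{-\sigma_jr/\xi_j})\mp\varepsilon}s\Big).$$
For $u_j<y\le3\xi$, Proposition 1(ii) yields
$$(1-o(1))p_j^-(r)-e^{-4\xi^2}-\mathbb P(D\mid Y_j=y)\le\mathbb P(S>b,E_j\mid Y_j=y)\le(1+o(1))p_j^+(r)+e^{-4\xi^2}. \tag{6}$$
Up to negligible terms and factors $1+o(1)$, $\mathbb P(S>b,E_j)$ thus lies between the two quantities
$$\frac{\varphi(\xi_j)}{\xi_j}\int_{-\infty}^{r_j}e^{r-r^2/(2\xi_j^2)}\,p_j^\pm(r)\,dr. \tag{7}$$

For $r\ge1$ we have $1-e^{-\sigma_jr/\xi_j}\ge\min(r,\lambda)/(4K^2\lambda)$. Since $\varepsilon=o(x/\lambda)$, the argument of $\overline\Phi$ in $p_j^+(r)$ is at least $\min(r,\lambda)/(10K^3)$. For $r\le r_j$, the choice of $\eta$ gives $\lambda^2/(200K^6)\ge3r$. Therefore
$$p_j^-(r)\le p_j^+(r)\le C\min(1,e^{-3r}),\qquad r\le r_j. \tag{8}$$

The numbers $\gamma_j=s\xi_j/(\sigma_jx)$, $j\in J$, are bounded. For fixed $r$, the argument of $\overline\Phi$ in $p_j^\pm(r)$ is $(r+o(1))/\gamma_j$. Along any sequence of models and indices with $\gamma_j\to\gamma\ge0$, dominated convergence shows that the integral in (7) tends to
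$$\int_{\mathbb R}e^r\,\mathbb P(\gamma N>r)\,dr=e^{\gamma^2/2}.$$
Finally $\varphi(\xi_j)/\xi_j\sim\mathbb P(X_j>x)$. So (7) equals $(1+o(1))\mathbb P(X_j>x)e^{\gamma_j^2/2}$ uniformly in $j\in J$, and summing over $J$ proves (2). □

*Proof of Corollary 1.* If $x/(s\lambda)\to\infty$, then $\overline\Phi(x/s)$ is negligible and $\max_{j\in J}\gamma_j\to0$, which gives the equivalence. Suppose instead that $x/(s\lambda)$ is bounded along a subsequence. In Case 1 above, $\sum_j\mathbb P(X_j>x)=o(\alpha(b))$. In Case 2, every $\gamma_j$ is at least $s\lambda/(K^2x)$, which is bounded away from zero. The equivalence fails in both cases. □

We record a consequence of the two cases: for large $v$,
$$\alpha(b)\ge\tfrac12\max\{\overline\Phi(x/s),\overline\Phi(\xi)\}. \tag{9}$$

## 3 Normal Approximation of the Truncated Sum

Define
$$\psi_i(y)=\int_0^1\mathbb Ef_i'\big(\tau y+\sqrt{1-\tau^2}\,N\big)\,d\tau .$$
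Integrating the $\tau$-derivative of $\mathbb Ef_i(\tau y+\sqrt{1-\tau^2}N)$ over $[0,1]$ gives Stein's equation
$$y\psi_i(y)-\psi_i'(y)=f_i(y)-\mathbb Ef_i(N). \tag{10}$$
Hence $\psi_i(y)=\varphi(y)^{-1}\int_y^\infty(f_i-\mathbb Ef_i(N))\varphi$, which has a closed form in terms of $\overline\Phi$. Differentiating (10) gives $\psi_i''=\psi_i+y\psi_i'-f_i'$. It follows that each $p\in\{f',\psi,\psi'\}$ satisfies
$$0\le p_i(y)\le Ct,\qquad p_i(y)+|p_i'(y)|\le Cw_ie^{2K|y|}. \tag{11}$$

By (10) and Gaussian integration by parts,
$$\mathbb E[(T-\mathbb ET)\,g(\mathbf Y)]=\sum_{i,k}\rho_{ik}\,\mathbb E[\psi_i(Y_i)\,\partial_kg(\mathbf Y)] \tag{12}$$
for every $C^1$ function $g$ with bounded gradient. Take $g=T$. Then substitute $f_k'=\psi_k+y\psi_k'-\psi_k''$ and integrate by parts once more. This gives
$$\operatorname{Var}T=\mathbb E\sum_{i,k}\rho_{ik}\psi_if_k'=\mathbb E\sum_{i,k}\big(\rho_{ik}\psi_i\psi_k+\rho_{ik}^2\psi_i'\psi_k'\big), \tag{13}$$
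where each function is evaluated at its own coordinate of $\mathbf Y$. Also $0\le S-T\le t^{-4}\sum_iX_i^5$, so $\|S-T\|_2\le Cs^2/t^4\le C/v$. Thus
$$\mathbb ET=m+O(1/v),\qquad\operatorname{Var}T=s^2+o(s^2/\lambda^2). \tag{14}$$

Let $\overline{\mathbf R}=(|\rho_{ik}|)$. For a vector $\mathbf a$ with nonnegative entries, put $[\mathbf a]=(\mathbf a^T\overline{\mathbf R}\mathbf a)^{1/2}$. Choosing signs and applying the Cauchy-Schwarz inequality, we get
$$\sum_ia_i\,|(\mathbf R^{1/2}\boldsymbol\zeta)_i|\le|\boldsymbol\zeta|\,[\mathbf a]\quad(\boldsymbol\zeta\in\mathbb R^d),\qquad\qquad(\overline{\mathbf R}\mathbf a)_j\le[\mathbf a]. \tag{15}$$
The second bound is a case of the first, since the column $\mathbf R_{\cdot j}$ is the image of a unit vector under $\mathbf R^{1/2}$. In particular $h\le\sqrt V\le Cs$.

By a *form* we mean one of the finitely many functions
$$Q(\mathbf y',\mathbf y'')=\sum_{i,k}\rho_{ik}^{\,n}\,p_i(y_i')\,q_k(y_k''),\qquad n\in\{1,2\},\quad p,q\in\{f',\psi,\psi'\}.$$
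We write $\mathbb EQ$ for $\mathbb EQ(\mathbf Y,\mathbf Y)$. By (11), $|\mathbb EQ|\le Cs^2$.

For $\mathbf y\in\mathbb R^d$, put $U_i=w_ie^{2K|y_i|}$ and $W_i=U_i(\overline{\mathbf R}\mathbf U)_i$. Fix an index $j$. Call $\mathbf y$ *typical* if
$$[\mathbf U]\le Cs,\qquad[\mathbf W]\le Chs,\qquad\sum_iU_i(\overline{\mathbf R}\mathbf U)_i^2\le Chs^2,\qquad(\overline{\mathbf R}\mathbf U)_j\le Ch,$$
$$|T(\mathbf y)-\mathbb ET|\le Cs,\qquad|Q(\mathbf y,\mathbf y)-\mathbb EQ|\le Chs\ \text{ for every form }Q.$$
The choice of $j$ matters only in the proof of Proposition 1(ii). Say that $\mathbf y'$ is *$\kappa$-near* $\mathbf y$ if $\mathbf y'-\mathbf y=\mathbf R^{1/2}\boldsymbol\zeta$ for some $\boldsymbol\zeta$ with $|\boldsymbol\zeta|\le\kappa\lambda$.

**Lemma 1.** *The constant $C$ in this definition can be chosen so that, for every $\kappa>0$, $\mathbf Y$ is $\kappa$-near a typical point with probability at least $1-e^{-\kappa^2\lambda^2/2}$.*

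*Proof.* Take $\mathbf y=\mathbf Y$. Then $\|U_i\|_4\le Cw_i$ and $\|(\overline{\mathbf R}\mathbf U)_i\|_4\le C(\overline{\mathbf R}\mathbf w)_i\le Ch$. Hölder's inequality gives
$$\mathbb E[\mathbf U]^2\le CV,\qquad\mathbb E[\mathbf W]^2\le Ch^2V,\qquad\mathbb E\sum_iU_i(\overline{\mathbf R}\mathbf U)_i^2\le ChV,$$
where the squares are inside the expectations. By (11), the $i$-th partial derivatives of $T(\mathbf y)$ and $Q(\mathbf y,\mathbf y)$ are bounded in absolute value by $CU_i$ and $CW_i$. The Gaussian Poincaré inequality $\operatorname{Var}g(\mathbf Y)\le\mathbb E\,\nabla g^T\mathbf R\nabla g$ then gives $\operatorname{Var}T\le CV$ and $\operatorname{Var}Q\le Ch^2V$.

By (A3) and Markov's inequality, $\mathbf Y$ is typical with probability at least $1/2$ when $C$ is large. Borell's inequality states that the closed $r$-neighbourhood of a closed set of standard Gaussian measure at least $1/2$ has measure at least $1-\overline\Phi(r)$. Apply it with $r=\kappa\lambda$ to the set of $\boldsymbol\zeta$ for which $\mathbf R^{1/2}\boldsymbol\zeta$ is typical. □

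**Lemma 2.** *Fix $\kappa$, and let $\mathbf y',\mathbf y''$ be $\kappa$-near a typical point $\mathbf y$. Put $\Delta=v^{1-\eta/2}$. The following hold for large $v$, with constants that may depend on $\kappa$.*

*(a) $|T(\mathbf y')-T(\mathbf y'')|\le C\sum_iU_i|y_i'-y_i''|+\Delta$.*

*(b) If $v\le s\lambda^3$, then $Q(\mathbf y',\mathbf y'')=\mathbb EQ+o(s^2/\lambda^2)$ for every form $Q$.*

*(c) If $v\le s\lambda^3$ and $\mathbf M=\mathbf R^{1/2}\operatorname{diag}(\psi_i'(y_i'))\,\mathbf R^{1/2}$, then $\operatorname{tr}\mathbf M^3=o(s^3/\lambda^3)$.*

*Proof.* Apply (A2) with $n=v^{\eta/4}$, and put $\delta=K/\log^2n=16K/(\eta\lambda)^2$. For a set $I$ of $l\ge n/\delta$ indices, (15) gives
$$\sum_{i\in I}|y_i'-y_i|\le\kappa\lambda\,(ln+l^2\delta)^{1/2}\le l\,\kappa\lambda\sqrt{2\delta}.$$
The number $\kappa\lambda\sqrt{2\delta}$ is a constant. So fewer than $n/\delta$ coordinates of $\mathbf y'-\mathbf y$ exceed it in absolute value, and likewise for $\mathbf y''-\mathbf y$. From now on let $I$ be the union of these two exceptional sets. Then
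$$\#I\cdot t\lambda\le Cv^{1-3\eta/4}\lambda^3=o(\Delta).$$
For $i\notin I$, the functions in (11) and their derivatives are bounded by $CU_i$ on an interval containing $y_i$, $y_i'$ and $y_i''$.

For (a), the indices outside $I$ give the first term. Those in $I$ contribute at most $\#I\cdot Ct\cdot2\kappa\lambda\le\Delta$.

For (b), split $Q(\mathbf y',\mathbf y'')-Q(\mathbf y,\mathbf y)$ according to the pair $(i,k)$. By (15), the pairs with neither index in $I$ contribute at most
$$C\sum_{i,k}|\rho_{ik}|U_iU_k\big(|y_i'-y_i|+|y_k''-y_k|\big)\le C\lambda[\mathbf W]\le C\lambda hs .$$
The pairs with exactly one index in $I$ contribute at most $C\,\#I\,t\,[\mathbf U]\le\Delta s$. Those with both indices in $I$ contribute at most $C(\#I\,t)^2\le\Delta^2$. When $v\le s\lambda^3$ we have $s\to\infty$, $\log s\sim\lambda$ and $\Delta=o(s/\lambda^3)$. Assumption B then gives $h=o(s/\lambda^3)$. Since $\mathbf y$ is typical, (b) follows.

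For (c), write $\mathbf M=\mathbf M_1+\mathbf M_2$, where $\mathbf M_2$ collects the indices in $I$. Both matrices are positive semidefinite. We have $\operatorname{tr}\mathbf M_2\le C\,\#I\,t\le\Delta$ and
$$\operatorname{tr}\mathbf M_1^3\le C\sum_{i,k,l}|\rho_{ki}\rho_{il}|\,U_kU_iU_l=C\sum_iU_i(\overline{\mathbf R}\mathbf U)_i^2\le Chs^2 .$$
The triangle inequality for the Schatten 3-norm completes the proof. □

*Proof of Proposition 1.* We first describe the unconditional law of $T$.

*Case 1: $v\le s\lambda^3$.* Let $G=(T-\mathbb ET)/s$ and $\Gamma=s^{-2}\sum_{i,k}\rho_{ik}\psi_i(Y_i)f_k'(Y_k)$. Let $g_z$ be the bounded solution of
$$g_z'(y)-yg_z(y)=\mathbb I(y>z)-\overline\Phi(z),$$
namely $g_z(y)=-\overline\Phi(y\vee z)\,(1-\overline\Phi(y\wedge z))/\varphi(y)$. It is standard that $|g_z'|\le1$. For $z\ge0$, direct differentiation gives
$$|g_z'(y)|\le\overline\Phi(z)\big(1+\sqrt{2\pi}\,ye^{y^2/2}\,\mathbb I(0<y\le z)\big)+\mathbb I(y>z).$$
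Approximating the indicator by continuous functions, we obtain from (12)
$$\mathbb P(G>z)-\overline\Phi(z)=\mathbb E[(1-\Gamma)g_z'(G)]. \tag{16}$$
By (13), (14) and Lemmas 1 and 2(b), $|1-\Gamma|=o(\lambda^{-2})$ outside an event of probability at most $e^{-40K^2\lambda^2}$. Since $\|\Gamma\|_2\le C$, that event contributes $O(e^{-20K^2\lambda^2})=o(\overline\Phi(4K\lambda))$ to (16).

Let $\Lambda=\sup_{0\le z\le4K\lambda}\mathbb P(G>z)/\overline\Phi(z)$, which is finite. For $z$ in this range,
$$\mathbb E\big[Ge^{G^2/2};\,0<G\le z\big]\le\int_0^z(1+y^2)e^{y^2/2}\,\mathbb P(G>y)\,dy\le C\Lambda\lambda^2 .$$
Hence $\mathbb E|g_z'(G)|\le C(1+\Lambda)\lambda^2\,\overline\Phi(z)$, and (16) gives
$$\big|\mathbb P(G>z)/\overline\Phi(z)-1\big|\le o(1)\,(1+\Lambda).$$
This forces $\Lambda\le2$ for large $v$, so the ratio tends to one uniformly on $[0,4K\lambda]$. For $z<0$ the same conclusion follows from $|g_z'|\le1$. Now use (14), monotonicity for $z>4K\lambda$, and $\overline\Phi(4K\lambda)\le e^{-8\xi^2}$. We obtain
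$$\mathbb P(T-m>a)=(1+o(1))\overline\Phi(a/s)+O(e^{-5\xi^2}),\quad\text{uniformly in }a\in\mathbb R. \tag{17}$$

*Case 2: $v>s\lambda^3$.* By Lemma 1, Lemma 2(a) with $\mathbf y''=\mathbf y$, and (14) and (15),
$$|T-m|\le Cs\lambda+2\Delta\le Cv/\lambda^2 \tag{18}$$
outside an event of probability at most $e^{-5\xi^2}$. The variable $sN$ satisfies the same bound outside an event of at most that probability. Here $x=v$, so $\mathbb P(T>b)$ and $\overline\Phi(x/s)$ are both at most $e^{-5\xi^2}$.

This proves (i). It also proves the unconditional version of (ii), with $O(e^{-5\xi^2})$ in place of $e^{-4\xi^2}$. For that, take $\varepsilon=0$ in Case 1 and $\varepsilon=2Cv/\lambda^2$ in Case 2.

To condition on $Y_j=y$, note that the conditional law of $\mathbf Y$ is the law of
$$\mathbf Y^{j,y}=\mathbf Y+(y-Y_j)\mathbf R_{\cdot j}. \tag{19}$$
For a suitable fixed $\kappa$, the following hold outside an event of probability at most $e^{-5\xi^2}$: $|y-Y_j|\le C\lambda$, and both $\mathbf Y$ and $\mathbf Y^{j,y}$ are $\kappa$-near the same typical point. Lemma 2(a) then gives
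$$|T(\mathbf Y^{j,y})-T(\mathbf Y)|\le C\lambda(\overline{\mathbf R}\mathbf U)_j+\Delta\le Ch\lambda+\Delta .$$
This is $o(v/\lambda)$, by Assumption B in Case 1 and by $h\le Cs$ in Case 2. Adding it to $\varepsilon$ proves (ii). □

## 4 Uniformly Efficient IS via a Nonlinear Shift

As in Asmussen et al. (2011), we split the event according to the size of the largest summand and use importance sampling (IS) on each part. We split at the level $t$ rather than $b$. Let $A_0=\{S>b\}\cap E_0$. For $j\ge1$, let $A_j$ be the event that $S>b$, $X_j>t$, and $j$ is the first index attaining $\max_iX_i$. We regard these events as subsets of $\mathbb R^d$. They partition $\{S>b\}$.

For $A_j$ we impose a large value of $Y_j$ through (19). Splitting by the index of the maximum goes back to Asmussen and Kroese (2006). For correlated lognormals it is used by Kortschak and Hashorva (2013) and Botev et al. (2019).

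For $A_0$ we would like to tilt the law of $\mathbf Y$ by $e^{\theta T}$, but that law is not explicit. We imitate it by the nonlinear shift
$$\mathbf Y'=\mathbf Y+\theta\,\mathbf R\,\boldsymbol\psi(\mathbf Y),\qquad\theta\ge0, \tag{20}$$
where $\boldsymbol\psi(\mathbf y)=(\psi_i(y_i))_i$. The vector $\mathbf f'(\mathbf y)$ is defined in the same way.

Write $\mathbf Y=\mathbf R^{1/2}\boldsymbol\zeta$ with $\boldsymbol\zeta$ standard normal, and let $\mathbf B(\boldsymbol\zeta)=\mathbf R^{1/2}\boldsymbol\psi(\mathbf R^{1/2}\boldsymbol\zeta)$. Then $\mathbf Y'=\mathbf R^{1/2}\boldsymbol\zeta'$, where $\boldsymbol\zeta'=\boldsymbol\zeta+\theta\mathbf B(\boldsymbol\zeta)$. Since $\psi_i'\ge0$, the map $\boldsymbol\zeta\mapsto\boldsymbol\zeta'$ is the gradient of a strongly convex $C^2$ function, and hence a diffeomorphism of $\mathbb R^d$. The change of variables formula, in the form familiar from Ramer (1974), gives $\mathbb E[L\,g(\boldsymbol\zeta')]=\mathbb Eg(\boldsymbol\zeta)$ for $g\ge0$, where
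$$L=\exp\Big(-\theta\,\mathbf Y^T\boldsymbol\psi(\mathbf Y)-\frac{\theta^2}2\boldsymbol\psi(\mathbf Y)^T\mathbf R\boldsymbol\psi(\mathbf Y)\Big)\det\Big(\mathbf I+\theta\mathbf R\operatorname{diag}(\psi_i'(Y_i))\Big). \tag{21}$$
To keep $L$ under control, we use this shift only where $H(\mathbf y)=\mathbf f'(\mathbf y)^T\mathbf R\mathbf f'(\mathbf y)$ is at most $H_0=2K^2e^{2K^2}V$. Note that $\mathbb EH(\mathbf Y)\le H_0/2$.

**Algorithm 1**

1. Set $\theta=x/s^2$ if $0<x\le2Ks\lambda$, and $\theta=0$ otherwise.
2. Sample $\mathbf Y\sim N(\mathbf 0,\mathbf R)$. Compute $\mathbf Y'$ and $L$ from (20) and (21), and set
$$Z_0=L\,\mathbb I\big(\mathbf Y'\in A_0,\ H(\mathbf Y')\le H_0\big)+\mathbb I\big(\mathbf Y\in A_0,\ H(\mathbf Y)>H_0\big).$$
3. Sample an independent standard Cauchy variable $r$. For $j=1,\dots,d$, put $y_j=\xi_j-r/\xi_j$ and
$$Z_j=\frac{\pi(1+r^2)\,\varphi(y_j)}{\xi_j}\,\mathbb I\big(\mathbf Y^{j,y_j}\in A_j\big).$$
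4. Return $Z=Z_0+Z_1+\dots+Z_d$.

By construction $\mathbb EZ_j=\mathbb P(A_j)$ for every $j\ge0$, so $Z$ is unbiased. We count each arithmetic operation, each evaluation of an elementary function or of $\overline\Phi$, and each scalar random draw as one operation. A replication then costs $O(d^3)$ operations, dominated by the determinant and the factorization of $\mathbf R$.

**Proposition 2.** *Under Assumptions A and B, $Z_0\le1+e^{C\lambda^2}$ for all $v$, and $\mathbb EZ_0^2\le C\log(2d)\,\alpha(b)^2$ for large $v$.*

*Proof.* If $\theta=0$, then $Z_0=\mathbb I(\mathbf Y\in A_0)$. When $x\le0$, (9) gives $\alpha(b)\ge1/4$. When $x>2Ks\lambda$, Proposition 1(i) and (9) give $\mathbb EZ_0^2\le\mathbb P(T>b)\le Ce^{-2\xi^2}=o(\alpha(b)^2)$.

Now let $\theta>0$. Put $z=x/s$, $\boldsymbol\psi=\boldsymbol\psi(\mathbf Y)$ and $\mathbf M=\mathbf R^{1/2}\operatorname{diag}(\psi_i'(Y_i))\mathbf R^{1/2}$. By (10), $\mathbf Y^T\boldsymbol\psi=T(\mathbf Y)-\mathbb ET+\operatorname{tr}\mathbf M$. By convexity,
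$$T(\mathbf Y)\ge T(\mathbf Y')-\theta\,\mathbf f'(\mathbf Y')^T\mathbf R\boldsymbol\psi .$$
If $\mathbf Y'\in A_0$, then $T(\mathbf Y')-\mathbb ET>x$, and therefore
$$\log L\le-z^2+\theta^2\,\mathbf f'(\mathbf Y')^T\mathbf R\boldsymbol\psi-\frac{\theta^2}2\boldsymbol\psi^T\mathbf R\boldsymbol\psi+\big\{\log\det(\mathbf I+\theta\mathbf M)-\theta\operatorname{tr}\mathbf M\big\}. \tag{22}$$
The expression in braces is nonpositive, and the two middle terms add up to at most $\theta^2H(\mathbf Y')/2$. So if also $H(\mathbf Y')\le H_0$, then $L\le e^{C_1\lambda^2}$, where $C_1$ depends only on $K$. This proves the first claim.

For large $v$ we have $v\le s\lambda^3$. Fix $\kappa$ with $\kappa^2/2\ge C_1+2K^2$, and suppose that $\mathbf Y'$ is $\kappa$-near a typical point. The map $\mathbf B$ is monotone, so $(\mathbf B(\boldsymbol\zeta')-\mathbf B(\boldsymbol\zeta))^T\mathbf B(\boldsymbol\zeta)\ge0$. Together with Lemma 2(b), this gives
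$$|\mathbf B(\boldsymbol\zeta)|^2\le|\mathbf B(\boldsymbol\zeta')|^2=\boldsymbol\psi(\mathbf Y')^T\mathbf R\boldsymbol\psi(\mathbf Y')\le Cs^2 .$$
Hence $|\boldsymbol\zeta'-\boldsymbol\zeta|\le C\lambda$, and $\mathbf Y$ is $(\kappa+C)$-near the same typical point. Lemma 2, (13) and (14) now give
$$\mathbf f'(\mathbf Y')^T\mathbf R\boldsymbol\psi=s^2+o\Big(\frac{s^2}{\lambda^2}\Big),\qquad\boldsymbol\psi^T\mathbf R\boldsymbol\psi+\operatorname{tr}\mathbf M^2=s^2+o\Big(\frac{s^2}{\lambda^2}\Big),\qquad\theta^3\operatorname{tr}\mathbf M^3=o(1).$$
Apply the bound $\log(1+a)-a\le-a^2/2+a^3/3$ to the eigenvalues of $\theta\mathbf M$. Then (22) becomes $\log L\le-z^2/2+o(1)$.

By the change of variables formula and Lemma 1, the first term of $Z_0$ has second moment at most
$$2e^{-z^2/2}\,\mathbb P(A_0)+e^{(C_1-\kappa^2/2)\lambda^2}\le C(1+z)\overline\Phi(z)\,\alpha(b)+e^{-2\xi^2}\le C\lambda\,\alpha(b)^2,$$
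where we used (9) and $z\le2K\lambda$. By Lemmas 1 and 2(b), the second term has second moment at most $\mathbb P(H(\mathbf Y)>H_0)\le e^{-2\xi^2}$. Finally $\lambda\sim\log s$ and $s\le Cd$. □

**Proposition 3.** *Under Assumptions A and B, $\sum_{j\ge1}Z_j\le C$ for all $v$, and $\big\|\sum_{j\ge1}Z_j\big\|_2\le C\alpha(b)$ for large $v$.*

*Proof.* If $Z_j>0$, then $y_j>u_j\ge(1-\eta)\xi_j$, and so $|r|=\xi_j|y_j-\xi_j|\le2y_j^2$. Hence
$$Z_j\le C(1+y_j^4)e^{-y_j^2/2}\le Ce^{-(1-3\eta)\xi_j^2/2}. \tag{23}$$
With (3), this proves the first claim. By (4), it also shows that $\sum_{j\notin J}Z_j$ is negligible, and that $\sum_{j\ge1}Z_j=o(\alpha(b))$ when $x<s\lambda/(2K)$.

So let $x\ge s\lambda/(2K)$ and $j\in J$. The event $A_j$ is contained in $E_j\cup D$. We use (6) on $E_j\cap\{Y_j\le3\xi\}$. For the remaining contributions we bound one of the two factors $Z_j$ by (23). This gives
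$$\mathbb EZ_j^2\le C\,\frac{\varphi(\xi_j)^2}{\xi_j^2}\int_{-\infty}^{r_j}(1+r^2)e^{2r}p_j^+(r)\,dr+Ce^{-(1-3\eta)\xi^2/2}\big(\mathbb P(D)+e^{-4\xi^2}\big).$$
The integral is bounded, by (8). The square root of the second term is negligible, by (5). Minkowski's inequality and Theorem 1 give
$$\Big\|\sum_{j\in J}Z_j\Big\|_2\le C\sum_{j\in J}\mathbb P(X_j>x)+o(\alpha(b))\le C\alpha(b).\qquad\square$$

The two propositions lead to a bound that involves no limit.

**Theorem 2.** *There is a constant $C=C(K,\omega)$ such that, for every model satisfying Assumptions A and B and every $b$, the unbiased estimator of Algorithm 1 satisfies*
$$\mathbb EZ^2\le C\log(2d)\,\alpha(b)^2 .$$

*Proof.* Propositions 2 and 3 prove this for $v\ge v_0$, where $v_0=v_0(K,\omega)$. For $v<v_0$ they give $Z\le C$, so it suffices to bound $\alpha(b)$ from below.

Say $w_1=1$. With probability at least $1/2$ we have $|S-m|\le Cs$, $Y_1\ge-2$ and $\sum_i|\rho_{i1}|X_i\le Ch\le Cs$. On this event, the inequality $e^a\ge1+a$ gives, for $\tau>0$,
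$$S(\mathbf Y+\tau\mathbf R_{\cdot1})\ge m-Cv_0(1+\tau)+e^{-2K}(e^{\tau/K}-1).$$
For a suitable $\tau=\tau(K,v_0)$ the right side exceeds $m+v_0\ge b$. By a change of mean and the Cauchy-Schwarz inequality,
$$\tfrac12\le\mathbb E\big[e^{\tau Y_1-\tau^2/2};\,S>b\big]\le e^{\tau^2/2}\alpha(b)^{1/2}.\qquad\square$$

### 4.1 Extension to Factor Models

Asset prices usually share a few strong factors, which Assumption A does not allow when $d$ is large. Consider therefore an approximate factor model in the spirit of Chamberlain and Rothschild (1983),
$$\log X_i=\mu_i+\boldsymbol\beta_i^T\mathbf F+\sigma_iY_i, \tag{24}$$
where $\mathbf F\sim N(\mathbf 0,\mathbf I_k)$ is independent of $\mathbf Y$. Conditioning on $\mathbf F$ changes only the weights, and under (1) the bound of Theorem 2 does not depend on them.

**Algorithm 2**

1. Sample $\mathbf F$ from the $k$-dimensional Cauchy density $q(\mathbf F)\propto(1+|\mathbf F|^2)^{-(k+1)/2}$.
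2. Form the weights $e^{\mu_i+\boldsymbol\beta_i^T\mathbf F}$, and divide them and $b$ by the largest weight. Run Algorithm 1, with $2K^5$ in place of $K$, to obtain $Z$.
3. Return $Z^*=Z\,\varphi_k(\mathbf F)/q(\mathbf F)$, where $\varphi_k$ is the $N(\mathbf 0,\mathbf I_k)$ density.

**Theorem 3.** *In model (24), assume (A1) and (1) for the $\sigma_i$ and $\mathbf R$. There is a constant $C=C(K,k)$ such that, for all $d$, all $b$, all means $\mu_i$ and all loadings $\boldsymbol\beta_i$, the estimator $Z^*$ is unbiased and*
$$\mathbb E(Z^*)^2\le C\log(2d)\,\big(1+\log(1/\alpha(b))\big)^{k/2+1}\,\alpha(b)^2 .$$

*Proof.* Write $\alpha=\alpha(b)$ and $\alpha_{\mathbf a}=\mathbb P(S>b\mid\mathbf F=\mathbf a)$. Unbiasedness follows by conditioning on $\mathbf F$. By Remark 1 and Theorem 2,
$$\mathbb E(Z^*)^2\le C\log(2d)\int\frac{\varphi_k(\mathbf a)}{q(\mathbf a)}\,\alpha_{\mathbf a}^2\,\varphi_k(\mathbf a)\,d\mathbf a .$$
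For fixed $\mathbf Y$, the sum $S$ is a convex function of $\mathbf F$. If it exceeds $b$ at $\mathbf F=\mathbf a$, it does so on a half-space containing $\mathbf a$, whose Gaussian measure is at least $\overline\Phi(|\mathbf a|)$. Hence $\alpha_{\mathbf a}\overline\Phi(|\mathbf a|)\le\alpha$, and so
$$\alpha_{\mathbf a}\,\varphi_k(\mathbf a)/q(\mathbf a)\le C(1+|\mathbf a|)^{k+2}\alpha .$$
The integral is thus at most $C\alpha^2\,\mathbb E[(1+|\mathbf F|)^{k+2}\mid S>b]$, computed under the original law. To finish, integrate the bound $\mathbb P(|\mathbf F|>\sqrt k+r\mid S>b)\le\min(1,e^{-r^2/2}/\alpha)$, $r\ge0$. □

For fixed $K$ and $k$, relative error $\epsilon$ is therefore reached with probability at least $3/4$ in
$$O\big(\epsilon^{-2}d^3\log(2d)\,(1+\log(1/\alpha(b)))^{k/2+1}\big)$$
operations. The positively correlated numerical examples of Asmussen et al. (2011) have the form (24) with $k=1$ and $\mathbf R=\mathbf I$.

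**Remark 2.** The constants produced by our proofs grow quickly with $K$, and we have not tested the algorithms numerically. Condition (A1) excludes residual volatilities that tend to zero and increasingly fine discretizations of a continuous path.

## 5 Stationary Examples and the Memory Threshold

Let $(Y_i)_{i\ge1}$ be a stationary standard Gaussian sequence with correlation function $\rho(n)$, and let $X_i=e^{\sigma Y_i}$. In this setting Assumption B cannot be weakened.

**Theorem 4.** *Suppose that $\rho(n)\ge0$ for all $n$ and $\rho(n)=o(\log^{-2}n)$. Then (2) holds as $d\to\infty$, uniformly in $b$, if and only if $\operatorname{Var}S=o(d^2/\log^6d)$.*

*Proof.* We have $\sup_{n\ge1}\rho(n)<1$, because $\rho(n)\to0$ and $\rho(n)=1$ would force periodicity. The decay of $\rho$ gives (A2), and Remark 1 gives (A3). So Assumption A holds with some $K$ that does not depend on $d$. Moreover, $s^2$ is of the order of $V$, and $\log s$ is of the order of $\ell=\log d$. Since $V=\operatorname{Var}(Y_1+\dots+Y_d)$,
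$$dh\le d\sum_{|n|<d}\rho(n)\le\operatorname{Var}(Y_1+\dots+Y_{2d})\le4V .$$
Thus $h/s\le Cs/d$. The variance condition therefore implies Assumption B, and sufficiency follows from Theorem 1.

For necessity, put $\beta=\sqrt V/d$ and suppose that $\beta\ge c/\ell^3$ along a subsequence. Separating the lags below and above $\sqrt d$, we get $\beta=o(1/\ell)$ and $\sum_{i,j}\rho_{ij}^2=o(V/\ell^2)$. With $\bar m=e^{\sigma^2/2}$, it follows that
$$s=\bar m\sigma\beta d\,(1+o(\ell^{-2})).$$

Let $N=V^{-1/2}\sum_iY_i$ and $\beta_i=\operatorname{Cov}(Y_i,N)$. The numbers $\beta_i$ lie in $[0,4\beta]$ and have average $\beta$. Put $y_0=\ell/(7K)$ and condition on $N=y\in[y_0,y_0+1]$. The conditional mean of $X_i$ is
$$m_i=\bar m\,e^{\sigma\beta_iy-\sigma^2\beta_i^2/2}=\bar m+O(\beta\ell).$$
By Jensen's inequality, for large $d$,
$$\mathbb E[S\mid N=y]-m\ge d\bar m\big(e^{\sigma\beta y-8\sigma^2\beta^2}-1\big)\ge s\big(y_0+\sigma\beta y_0^2/3+o(1/\ell)\big).$$
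The conditional covariances of the $Y_i$ are $c_{ij}=\rho_{ij}-\beta_i\beta_j$, and their row sums vanish. Therefore
$$\operatorname{Var}(S\mid N=y)\le\sigma^2\sum_{i,j}(m_i-\bar m)(m_j-\bar m)c_{ij}+C\sum_{i,j}c_{ij}^2\le C\beta^2\ell^2V+o(V/\ell^2).$$
Since $\beta\ell^2\ge c/\ell$, the conditional standard deviation is $o(s\beta\ell^2)$.

Take $b=m+zs$ with $z=y_0+\sigma\beta y_0^2/4$. By Chebyshev's inequality, $\mathbb P(S>b\mid N=y)\to1$ uniformly for $y\in[y_0,y_0+1]$. Hence
$$\alpha(b)\ge(1-o(1))\overline\Phi(y_0)\ge(1-o(1))\,e^{\sigma\beta y_0^3/4}\,\overline\Phi(z),$$
and the exponential factor stays bounded away from one. On the other hand, $z\sim y_0$ and $\lambda\ge\ell/3$, so $z<\lambda/(2K)$ for large $d$. As in Case 1 of the proof of Theorem 1, the bracket in (2) is then equivalent to $\overline\Phi(z)$. That step used only Assumption A. So (2) fails. □

**Example 1.** *Polynomial memory.* If $0\le\rho(n)=O(n^{-a})$ for some $a>0$, then Theorems 1 and 2 apply. This covers fractional Gaussian noise with any Hurst index in $[1/2,1)$.

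**Example 2.** *Logarithmic memory.* The function $\rho(n)=\log^{-a}(e+|n|)$ is a correlation function by Pólya's criterion, and $\operatorname{Var}S$ is of order $d^2/\log^ad$. Thus (2) holds uniformly in $b$ for $a>6$ and fails for $2<a\le6$.
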